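\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RBM}{\operatorname{RBM}}
\newcommand{\rk}{\operatorname{rk}}

\title{\bf Asymptotically Optimal Universal Approximation\\ by Discrete Restricted Boltzmann Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study how many parameters a restricted Boltzmann machine with finite visible and hidden state spaces needs in order to be a universal approximator. For $n$ visible units with $q$ states and $m\ge2$ hidden units with $s$ states, we show that $(1+o(1))q^n$ parameters suffice as the number $nm$ of edges tends to infinity, uniformly in $q$ and $s$. This matches the lower bound from counting parameters and improves the bound of Mont\'ufar and Morton by a factor of order $n$. The result covers machines with only two hidden units, although it is false for one, and machines with only two visible units. We also treat arbitrary unequal state spaces and bound the Kullback--Leibler approximation errors. All strictly positive distributions are represented exactly.
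\end{abstract}

\section{Introduction}

A discrete restricted Boltzmann machine (RBM) consists of a visible and a hidden layer of finite-valued units, with an interaction between each visible and each hidden unit. Its visible distributions are normalized entrywise products of mixtures of product distributions, with one mixture for each hidden unit. A basic problem is to find the size at which such a model can approximate every distribution on its visible state space $\X=\X_1\times\dots\times\X_n$. At least $|\X|-1$ parameters are necessary.

For binary units, sufficient sizes were found by \citet{FH}, \citet{LB}, and \citet{MA}. The bound of \citet{MR} is within a factor of order $\log n$ of the parameter count; see also the survey by \citet{Survey}. For general units, \citet{MM} proved a bound in which each hidden state accounts for $\max_i|\X_i|$ visible probabilities. To our knowledge this is still the best general bound. Each hidden state carries $1+\sum_i(|\X_i|-1)$ parameters, however, so the bound leaves most of them unused. With one hidden unit and equal visible state spaces this loss is unavoidable \citep{Mix}.

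Much more is known about the dimension of these models \citep{CMS,Kron,AMO}. Over the complex numbers, \citet{AMO} pass from full dimension to all tensors without zero entries by doubling the number of factors. Full dimension does not imply universal approximation, because a probability model is also constrained by inequalities.

In this paper we show that asymptotically all parameters of a discrete RBM can be used. This holds for every visible state space when each hidden unit has a small share of the hidden states. When each visible unit has a small share of the visible states, two hidden units are enough. In particular, a product of two mixtures is universal with a number of components smaller, by a factor of order $n$, than a single mixture requires.

The proofs divide $\X$ into many copies of a smaller space. On every copy we represent the logarithm of the target up to an error function that is the same for all copies. The error then has to be cancelled only once, at negligible cost.

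\medskip
Section~\ref{sec:prelim} fixes notation, recalls the known bounds, and reduces the problem to the tropical model. Section~\ref{sec:main} states the main result (Theorem~\ref{thm:main}) and discusses its sharpness. Section~\ref{sec:slicings} slices a product of simplices into few affinely independent sets (Proposition~\ref{prop:peel}). Section~\ref{sec:two} uses these slicings to treat two or more hidden units (Proposition~\ref{prop:two}). Section~\ref{sec:dim} determines asymptotically when the tropical model with many hidden units has full dimension (Theorem~\ref{thm:dim}). Section~\ref{sec:transfer} converts full dimension into universal approximation (Proposition~\ref{prop:transfer}).

\section{Preliminaries}\label{sec:prelim}

\subsection{Discrete restricted Boltzmann machines}

Let $\X=\prod_{i\in[n]}\X_i$ and $\Y=\prod_{j\in[m]}\Y_j$, where $\X_i=\{0,\dots,r_i-1\}$, $\Y_j=\{0,\dots,s_j-1\}$, and $r_i,s_j\ge2$. In auxiliary spaces we ignore one-point factors, and an empty product is a point. We write
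\begin{gather*}
d=d_\X=1+\sum_i(r_i-1),\qquad d_\Y=1+\sum_j(s_j-1),\qquad r=\max_ir_i,\qquad s=\max_js_j,\\
N=|\X|,\qquad R=N/d\ge1,\qquad \rho=r/d\in[1/n,1].
\end{gather*}
The corresponding quantities for a space $\bar\X$ carry a bar. Logarithms are natural, and $\|\cdot\|$ is the maximum norm.

A function on $\X$ is \emph{additive} if it is a constant plus a sum of functions of single coordinates. Identifying $\X$ with the vertex set of a product of simplices, these are the affine functions. They form a space of dimension $d$. A \emph{box} is a nonempty set $B=\prod_iB_i$ with $B_i\subseteq\X_i$. The Hamming distance to it, $\delta_B(x)=|\{i:x_i\notin B_i\}|$, is additive. A \emph{line} is a box obtained by fixing all coordinates but one. Every function on a line is additive.

Let $\theta=(\ell_{j,y})_{j\in[m],\,y\in\Y_j}$ be a family of additive functions, and put
\[
\Psi(\theta)=\sum_{j\in[m]}\log\sum_{y\in\Y_j}\exp\ell_{j,y}\in\R^\X .
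\]
The model $\RBM_{\X,\Y}$ consists of the distributions proportional to $\exp\Psi(\theta)$. After removing redundancies it has $d_\X d_\Y-1$ parameters. It is a \emph{universal approximator} if it is dense in the probability simplex. We denote by $D(p\|\RBM_{\X,\Y})$ the infimum of the Kullback--Leibler divergence $D(p\|p')$ over $p'$ in the model.

\subsection{Known bounds}

The model is semialgebraic, so its closure has dimension at most $d_\X d_\Y-1$. Hence universal approximation requires
\begin{equation}\label{eq:count}
d_\Y\ge R .
\end{equation}
The known sufficient condition is $d_\Y\ge N/r=R/\rho$.

\begin{theorem}[\citealp{MM}]\label{thm:MM}
If $d_\Y\ge N/r$, then $\RBM_{\X,\Y}$ is a universal approximator. More generally, if $\bar\X$ is a product of some of the $\X_i$ and $d_\Y\ge\bar N/\bar r$, then $D(p\|\RBM_{\X,\Y})\le\log(N/\bar N)$ for all $p$.
\end{theorem}

\begin{theorem}[\citealp{MR}]
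If all units are binary, then $m\ge\frac{2(\log n+1)}{n+1}2^n$ hidden units suffice for universal approximation.
\end{theorem}

\begin{theorem}[\citealp{Mix}]\label{thm:mix}
If mixtures of $k$ product distributions approximate every distribution on $\X$, then every subset of $\X$ with minimum Hamming distance at least two has at most $k$ elements.
\end{theorem}

\subsection{Tropical model}

Following \citet{CMS} and \citet{MM}, the \emph{tropical model} is the image of the map
\[
\Phi(\theta)=\sum_{j\in[m]}\max_{y\in\Y_j}\ell_{j,y}.
\]
This map is piecewise linear and positively homogeneous. The tropical model has \emph{full dimension} if it has an interior point in $\R^\X$. Equivalently, $\Phi$ agrees with a surjective linear map near some parameter.

\begin{definition}
The \emph{capacity} of a group $J\subseteq[m]$ of hidden units is $c(J)=\sum_{j\in J}(s_j-1)$. The group \emph{realizes} a set $F\subseteq\R^\X$ if there are additive functions $\ell_{j,y}$, depending continuously on $f\in F$, with $\sum_{j\in J}\max_y\ell_{j,y}=f$.
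\end{definition}

The whole hidden layer has capacity $d_\Y-1$. Realizing $\R^\X$ and having full dimension are both preserved by adding hidden units (use zero functions), by adding hidden states (repeat a function), and by restricting $\X$ to a box. Hence we may enlarge the sets $\X_i$ when proving either property. We call this \emph{padding}.

The next lemma is a fixed point argument of the kind used by \citet{Smirnov} for belief networks.

\begin{lemma}\label{lem:brouwer}
If the hidden layer realizes $\R^\X$, then $\RBM_{\X,\Y}$ contains every strictly positive distribution.
\end{lemma}

\begin{proof}
Let $g\mapsto\theta(g)$ be a continuous right inverse of $\Phi$, and let $f\in\R^\X$. We have $0\le\Psi-\Phi\le\log|\Y|$. Therefore $g\mapsto f-(\Psi-\Phi)(\theta(g))$ maps the cube $\{g:f-\log|\Y|\le g\le f\}$ continuously to itself. By Brouwer's theorem it has a fixed point $g$, and then $\Psi(\theta(g))=f$.
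\end{proof}

Let $a$ be an additive function on a box $B$. Extend it by a fixed linear rule to an additive function $\tilde a$ on $\X$. We call $\tilde a-\|\tilde a\|\delta_B$ the \emph{cutoff} of $a$. It is additive, equals $a$ on $B$, is nonpositive elsewhere, and depends continuously on $a$. Cutoffs give a tropical form of the disjoint support construction of \citet{MM}.

\begin{lemma}\label{lem:boxes}
If $\X$ is partitioned into $k$ boxes, then any group of capacity at least $k$ realizes the functions that are additive on each box. In particular, capacity $N/r$ suffices to realize $\R^\X$.
\end{lemma}

\begin{proof}
Give one state of each unit the zero function. Distribute the cutoffs of the $k$ restrictions of $f+\|f\|\ge0$ among the other states, and set unused states to zero. The maxima add up to $f+\|f\|$. Now subtract $\|f\|$ from all states of one unit. For the last claim, partition $\X$ into $N/r$ lines.
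\end{proof}

\section{Representational power and approximation errors}\label{sec:main}

Our main result replaces $r$ by essentially $d$ in Theorem~\ref{thm:MM}.

\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and, for each $\eps>0$, a constant $L_\eps$ such that the following holds for all $\X$ and $\Y$. The model $\RBM_{\X,\Y}$ contains every strictly positive distribution on $\X$ if either
\begin{itemize}
\item[(a)] $d_\Y\ge(1+\eps)R+L_\eps s$, or
\item[(b)] $d_\Y\ge(1+\eta)R$ and $d_\Y-s\ge\eta R$, where $\eta=C\rho\log(2/\rho)$.
\end{itemize}
More generally, let $t_1,\dots,t_n$ be positive integers and let $\bar\X$ have factors of cardinalities $\lceil r_i/t_i\rceil$. If (a) or (b) holds for $\bar\X$ and $\Y$, then every distribution $p$ on $\X$ satisfies
\[
D(p\|\RBM_{\X,\Y})\le\log(t_1\cdots t_n).
\]
\end{theorem}

Here $d_\Y-s$ is the capacity left after removing a largest hidden unit. The choice $t_i\in\{1,r_i\}$ gives the setting of Theorem~\ref{thm:MM}.

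\begin{proof}
Sections~\ref{sec:two} and~\ref{sec:transfer} show that the hidden layer realizes $\R^\X$ under (b) and (a), respectively. Lemma~\ref{lem:brouwer} then gives the first statement.

For the second, partition $\X_i$ into $\lceil r_i/t_i\rceil$ sets of size at most $t_i$. This partitions $\X$ into boxes indexed by $\bar\X$. Let $B(x)$ be the box containing $x$. Additive functions on $\bar\X$ pull back to additive functions on $\X$, and $\log|B(x)|$ is additive. By the first statement for $\bar\X$, the distribution $p'(x)=p(B(x))/|B(x)|$ lies in the closure of $\RBM_{\X,\Y}$. Since $p\le t_1\cdots t_n\,p'$, the bound follows.
\end{proof}

\begin{corollary}\label{cor:equal}
Suppose that there are $m\ge2$ hidden units, all of the same cardinality.
\begin{itemize}
\item For every $\eps>0$ there is $\delta>0$ such that the model is a universal approximator whenever $d_\X d_\Y\ge(1+\eps)|\X|$ and $\rho/m\le\delta$.
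\item There is an absolute constant $C_0$ such that the model is a universal approximator whenever $d_\X d_\Y\ge C_0|\X|$.
\end{itemize}
\end{corollary}

\begin{proof}
We have $d_\Y-s=(m-1)(s-1)\ge d_\Y/3$. Since $\eta\le C$, condition (b) gives the second item with $C_0=1+3C$. It also gives the first item when $\rho$ is below a threshold $\rho_\eps$ ensuring $\eta\le\min\{\eps,1/3\}$. Otherwise $m\ge\rho_\eps/\delta$. As $s\le2d_\Y/m$, condition (a) then holds with $\eps/2$ in place of $\eps$, provided $\delta$ is small enough.
\end{proof}

If all visible units have $q$ states, then $\rho/m\le2/(nm)$. Thus the necessary condition~\eqref{eq:count} is asymptotically sufficient as $nm\to\infty$ with $m\ge2$, uniformly in $q$ and $s$. The gain over Theorem~\ref{thm:MM} is asymptotically the factor $(n(q-1)+1)/q$. The next two examples show that neither hypothesis can be dropped.

\begin{example}
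Let $\X=\{0,\dots,q-1\}^n$. Theorem~\ref{thm:mix}, applied to the code $\sum_ix_i\equiv0\pmod q$, shows that one hidden unit needs $q^{n-1}\ge nR/2$ states. By (b), two hidden units suffice if each has
\[
\Big(1+O\Big(\frac{\log n}{n}\Big)\Big)\frac{q^n}{2n(q-1)}
\]
states. By~\eqref{eq:count}, the leading term is optimal.
\end{example}

\begin{example}\label{ex:bounded}
Let $\X=\{0,\dots,q-1\}^2$, and let there be $m$ hidden units with $s$ states each. For $s\le q$, the $q\times q$ matrices of rank at most $s$ form a set of dimension $s(2q-s)$. Universal approximation therefore requires $ms(2q-s)\ge q^2$ or $s>q$. In both cases
\[
\frac sq\ge1-\sqrt{1-1/m}\ge\frac1{2m}+\frac1{8m^2}.
\]
For fixed $m$ and $q\to\infty$, this forces $d_\X d_\Y\ge(1+\frac1{4m}-o(1))|\X|$.
\end{example}

\section{Slicings of products of simplices}\label{sec:slicings}

The \emph{rank} $\rk E$ of a set $E\subseteq\X$ is the dimension of the space of additive functions restricted to $E$. We call $E$ \emph{independent} if $\rk E=|E|$. In that case every function on $E$ extends to an additive function.

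\begin{definition}
A \emph{peeling} of $\X$ of length $\kappa$ is a partition into independent sets $S_1,\dots,S_\kappa$, together with additive functions $\lambda_1,\dots,\lambda_\kappa$, such that $\lambda_t>0$ on $S_t$ and $\lambda_t<0$ on $S_{t+1}\cup\dots\cup S_\kappa$. We denote the least length by $\kappa(\X)$.
\end{definition}

\citet{LMR} separate simplices one after another from lattice polytopes in order to bound dimensions of secant varieties. The next lemma is their separation step, in the form we need.

\begin{lemma}\label{lem:separate}
Every nonempty $E\subseteq\X$ has an independent subset $S$ of size $\rk E$ such that some additive function is positive on $S$ and negative on $E\setminus S$.
\end{lemma}

\begin{proof}
We use induction on the rank. The case of a single point is clear. Otherwise let $F$ be the set of points of $E$ on a facet of its convex hull, so that $\rk F=\rk E-1$. Choose an additive $h$ that vanishes on $F$ and is positive on $E\setminus F$. Let $S'$ and $\lambda'$ satisfy the claim for $F$.

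The linear functionals $\lambda\mapsto\lambda(x)/h(x)$, for $x\in E\setminus F$, are pairwise distinct. After a small perturbation of $\lambda'$, the ratio $\lambda'/h$ thus has a unique maximizer $x^*$ on $E\setminus F$. For $t$ slightly below the maximum, $\lambda'-th$ is positive on the independent set $S'\cup\{x^*\}$ and negative on the rest of $E$.
\end{proof}

The process is efficient because the remaining set keeps a large rank until it is almost empty.

\begin{lemma}\label{lem:rank}
If $\rho\le1/3$ and $|E|=\tau N>0$, then $\rk E\ge d\,\varphi(\tau)$, where
\[
\varphi(\tau)=\max\{1-\rho\log(1/\tau),\ \sqrt\tau/3\}.
\]
\end{lemma}

\begin{proof}
We first find integers $1\le e_i\le r_i$ with
\[
|E|\le\prod_ie_i\qquad\text{and}\qquad\rk E\ge1+\sum_i(e_i-1).
\]
Let $e_n$ be the largest number of points of $E$ on a line in direction $n$. Let $E'$ be the projection of $E$ to the other coordinates. Then $|E|\le e_n|E'|$. Functions of the other coordinates are constant on such a line, so $\rk E\ge\rk E'+e_n-1$. Induction on $n$ gives the remaining $e_i$.

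It follows that
\[
\tau\le\prod_i\frac{e_i}{r_i}\le\exp\Big(-\frac1r\sum_i(r_i-e_i)\Big)\le\exp\Big(-\frac{d-\rk E}{r}\Big),
\]
which is the first bound.

For the second, write $d_I=1+\sum_{i\in I}(r_i-1)$. The quotient $(a+b-1)/(ab)$ is nonincreasing in $a,b\ge1$. By induction on $|I|$, this gives
\[
1+\sum_{i\in I}(e_i-1)\ge d_I\prod_{i\in I}\frac{e_i}{r_i}.
\]
Add indices to $I$ until $d_I\ge d/3$. Since $r\le d/3$, also $d_{[n]\setminus I}\ge d/3$. Over one of these two index sets the product of the $e_i/r_i$ is at least $\sqrt\tau$.
\end{proof}

\begin{proposition}\label{prop:peel}
For every $\X$ we have $\kappa(\X)\le(1+11\rho)R$.
\end{proposition}

\begin{proof}
A partition into lines $B$, with the functions $\frac12-\delta_B$, is a peeling of length $N/r=R/\rho$. This settles the case $\rho>1/3$.

For $\rho\le1/3$, apply Lemma~\ref{lem:separate} repeatedly to the set of points not yet removed. A step from density $\tau$ to density $\tau'$ removes $N(\tau-\tau')\ge d\varphi(\tau)$ points. Since $\varphi$ is increasing, $R\int_{\tau'}^\tau du/\varphi(u)\ge1$. Hence $\kappa(\X)\le R\int_0^1du/\varphi(u)$. Split the integral at $u=e^{-1/(2\rho)}$ and use $1/(1-v)\le1+2v$ for $0\le v\le1/2$. This gives
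\[
\int_0^1\frac{du}{\varphi(u)}\le6e^{-1/(4\rho)}+\int_0^1\big(1+2\rho\log(1/u)\big)\,du\le9\rho+1+2\rho.\qedhere
\]
\end{proof}

\section{Products of two mixtures}\label{sec:two}

In this section the hidden layer is divided into two groups, which may be single units. Each group represents the target on a part of $\X$ and cancels the error of the other group on the remaining part.

\begin{proposition}\label{prop:two}
Split the visible units so that $\X=\bar\X\times\Z$, where $\Z$ has $n'$ factors and $1\le n'<n$. Put $\kappa=\kappa(\bar\X)$ and $H=n'\bar N/\bar r$. If
\[
d_\Y>(|\Z|+1)\kappa+3H\qquad\text{and}\qquad d_\Y-s\ge H,
\]
then the hidden layer realizes $\R^\X$.
\end{proposition}

\begin{proof}
\emph{Allocation of states.} We split the hidden layer into groups $J_1,J_2$, each of capacity at least $H$. If $s-1\ge H$, let $J_1$ consist of a largest unit. Otherwise add units to $J_1$ until its capacity reaches $H$. It is then less than $2H$, which leaves enough for $J_2$.

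The two integers $\lfloor(c(J_a)-H)/\kappa\rfloor$, $a=1,2$, have sum at least $|\Z|$. So we can split $\Z$, in lexicographic order, into an initial segment $\Z_1$ and a final segment $\Z_2$ with
\[
c(J_a)\ge|\Z_a|\kappa+H .
\]
Each segment is a disjoint union of at most $n'$ boxes. Reserve one state of each hidden unit for the zero function. Assign each pair $(t,z)\in[\kappa]\times\Z_a$ to its own further state of some unit $j(t,z)\in J_a$. At least $H$ states remain free in each group.

\emph{A common error.} Fix a peeling $(S_t,\lambda_t)_{t\in[\kappa]}$ of $\bar\X$. Given $f\in\R^\X$, we construct additive functions $\ell_{t,z}$ on $\bar\X$ and a single function $g\in\R^{\bar\X}$ such that
\begin{equation}\label{eq:common}
\sum_j\max\big(\{0\}\cup\{\ell_{t,z}:t\in[\kappa],\ j(t,z)=j\}\big)=f(\cdot,z)+g\qquad\text{for all }z\in\Z.
\end{equation}
We proceed by descending induction on $t$. At stage $t$, put
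\[
\mu_{j,z}=\max\big(\{0\}\cup\{\ell_{t',z}:t'>t,\ j(t',z)=j\}\big).
\]
Using a fixed linear interpolation rule, choose an additive $a_{t,z}$ that agrees on $S_t$ with $f(\cdot,z)-\sum_{j\ne j(t,z)}\mu_{j,z}$. Set $\ell_{t,z}=a_{t,z}+T_t\lambda_t$, where $T_t\ge0$ is the least number such that, for all $z$,
\[
\ell_{t,z}\ge\mu_{j(t,z),z}\ \text{ on }S_t,\qquad\ell_{t,z}\le0\ \text{ on }S_{t+1}\cup\dots\cup S_\kappa.
\]
The signs of $\lambda_t$ ensure that $T_t$ exists. It is a maximum of finitely many continuous functions of $f$. Define $g=T_t\lambda_t$ on $S_t$.

On $S_t$, all functions $\ell_{t',z}$ with $t'<t$ are nonpositive. There the unit $j(t,z)$ contributes $\ell_{t,z}$ to~\eqref{eq:common}, and every other unit $j$ contributes $\mu_{j,z}$. This proves~\eqref{eq:common}.

\emph{Cancellation.} Give the state assigned to $(t,z)$ the cutoff of $\ell_{t,z}$ from the box $\bar\X\times\{z\}$. The set $\bar\X\times\Z_a$ is a disjoint union of at most $H$ boxes, each the product of a line in $\bar\X$ and a box in $\Z$. On each of them the function $(\bar x,z)\mapsto\|g\|-g(\bar x)$ is additive and nonnegative. Give its cutoffs to free states of the \emph{other} group $J_{3-a}$, and set unused states to zero.

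On $\bar\X\times\Z_a$, the group $J_a$ now contributes $f+g$, and the other group contributes $\|g\|-g$. Subtracting the constant $\|g\|$ from all states of one unit leaves $f$. All choices are continuous in $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} under condition (b)]
First suppose that $\rho\le\rho_0$, where $\rho_0$ is a small absolute constant. Put $n'=\lceil2\log_2(1/\rho)\rceil$, so that $n'\rho\le1/2$ and $n'<n$. Let $\Z$ be the product of the $n'$ smallest factors. Then
\[
|\Z|\ge\rho^{-2},\qquad\bar r=r,\qquad\bar d\ge(1-n'/n)d\ge(1-n'\rho)d.
\]
With Proposition~\ref{prop:peel} we obtain
\[
(|\Z|+1)\kappa\le(1+\rho^2)(1+22\rho)\frac{R}{1-n'\rho}=(1+O(n'\rho))R,
\qquad H=\frac{n'R}{|\Z|\rho}\le n'\rho R.
\]
For large enough $C$, Proposition~\ref{prop:two} applies.

For $\rho>\rho_0$, enlarge $C$ so that $\eta\ge1/\rho_0$. Then $d_\Y\ge R+R/\rho\ge1+N/r$, and Lemma~\ref{lem:boxes} applies.
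\end{proof}

\section{Dimension of the tropical model}\label{sec:dim}

The bound on peelings loses a constant factor when $\rho$ is not small, for instance for matrices or for tensors of a fixed order. We first remove this loss at the level of dimension. As in \citet{Draisma} and \citet{CMS}, the task is to find a region of linearity of large rank.

\begin{theorem}\label{thm:dim}
For every $\eps>0$ there is $L'_\eps$ such that, for all $\X$ and $\Y$, the tropical model has full dimension whenever $d_\Y\ge(1+\eps)R+L'_\eps s$.
\end{theorem}

\subsection*{Sweeps}

\begin{definition}
Fix a total order $\prec$ on $\X$. A \emph{sweep} of length $M$ is a sequence of additive functions $\ell_1,\dots,\ell_M$. It \emph{catches} a point $x$ at step $y$ if
\begin{itemize}
\item $\ell_y(x)>0$ and $\ell_{y'}(x)\le0$ for all $y'<y$, and
\item some additive function $a$ satisfies $a(x)\ne0$ and vanishes at all $x'\succ x$ with $\ell_y(x')>0$.
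\end{itemize}
\end{definition}

For example, a peeling is a sweep that catches every point, for any order that lists $S_1,S_2,\dots$ in turn.

\begin{lemma}\label{lem:sweeps}
Suppose that $\nu$ sweeps of total length $M$ together catch all points, with respect to one order. If $d_\Y\ge M+\nu s$, then the tropical model has full dimension.
\end{lemma}

\begin{proof}
By subtracting a small constant we may assume that no function in the sweeps has a zero. This does not change their positive sets. Allocate hidden units to each sweep until their capacity reaches its length. The excess is at most $s-2$ per sweep, so there are enough units.

Cut each sweep into consecutive runs, giving unit $j$ a run of at most $s_j-1$ steps. The states of this unit receive the zero function, the functions $T^{-y}\ell_y$ for $y$ in its run, and the constant $-1$ for any spare states. Unallocated units have empty runs. For large $T$, each unit has a unique maximizing state at every point. It is the first step of the run that is positive there, or the zero state if there is none.

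Hence $\Phi$ agrees with a linear map near this parameter. The image of that map contains $a\mathbf 1_{C_y}$ for every additive $a$, where $C_y$ is the set on which step $y$ is the maximizing state of its unit. If $x$ is caught at step $y$, then $x\in C_y\subseteq\{\ell_y>0\}$. The image therefore contains a function that is nonzero at $x$ and zero at all later points. These functions form a triangular basis of $\R^\X$.
\end{proof}

In the next construction, one step catches a point for almost every value of each large visible unit. It also catches an independent set in the small visible units. The use of one weight per point is related to the star tuples of \citet{MR} and to decompositions of complete bipartite graphs into star forests \citep{EUFN}.

\begin{proposition}\label{prop:arms}
Split the visible units so that $\X=\U\times\Z\times\V$, where $\U=\X_1\times\dots\times\X_b$, $b\ge1$, and $r_1,\dots,r_b$ are divisible by an integer $k\ge2$. Put
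\[
\alpha=\Big(1-\frac1k\Big)\sum_{i\le b}r_i,\qquad\beta=\frac{|\V|}{\kappa(\V)}.
\]
For every multiple $\zeta\in[0,1]$ of $1/|\Z|$, there are an order on $\X$ and $k^b$ sweeps that catch all points and have total length at most
\[
\max\Big\{\frac{\zeta N}{\alpha}+k^b|\V|,\ \frac{(1-\zeta)N}{\beta}\Big\}.
\]
\end{proposition}

\begin{proof}
Let $\Z'$ be the lexicographic initial segment of $\Z$ of size $\zeta|\Z|$. Positional notation, with the coordinates of $\Z$ as leading digits, gives an injective integer-valued additive function $w$ on $\U\times\Z$ that takes its smallest values on $\U\times\Z'$.

Fix a shortest peeling $(S_t,\lambda_t)$ of $\V$. After perturbing and rescaling, each $\lambda_t$ is injective and $\|\lambda_t\|<1/4$. Choose $0<\gamma<1/4$ smaller than all differences $|\lambda_t(v)-\lambda_t(v')|$ with $v\ne v'$.

\emph{Cores and arms.} Divide each $\X_i$, $i\le b$, into $k$ equal blocks. This divides $\U$ into $k^b$ boxes $K=\prod_iK_i$, which we call \emph{cores}. For $i\le b$ and $\xi\in\X_i\setminus K_i$, the \emph{arm} with label $(K,i,\xi)$ is
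\[
\{u\in\U:u_i=\xi,\ u_{i'}\in K_{i'}\text{ for all }i'\ne i\}.
\]
Arms with different labels are treated as different. An arm in direction $i$ has $|\U|/(k^{b-1}r_i)$ points, and each $u$ lies in $k-1$ arms in each direction.

Let each $(u,z)\in\U\times\Z'$ send weight $r_i/(k\alpha)$ to each arm in direction $i$ that contains $u$. Each pair sends total weight one, and each arm receives total weight $\Lambda=|\U||\Z'|/(k^b\alpha)$. By Hall's theorem, we can assign each such pair to one arm containing $u$, with at most $\lceil\Lambda\rceil$ pairs per arm. Assign each pair $(u,z)$ with $z\notin\Z'$ to the core containing $u$.

\emph{The sweep of a core.} Fix $K$. The core and all its arms run through their assigned pairs simultaneously, each in increasing order of $w$. At each step they determine a function $\lambda$ and thresholds $\tau_0,\tau_{i,\xi}$ as follows.
\begin{itemize}
\item The core spends $\kappa(\V)$ steps on each of its pairs $\omega_0$. At the $t$-th of these steps it \emph{selects} the set $\{\omega_0\}\times S_t$ and puts $\lambda=\lambda_t$ and $\tau_0=w(\omega_0)$. Once it has no pairs left, it puts $\lambda=\lambda_1$ and $\tau_0=1+\max w$.
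\item The arm $(K,i,\xi)$ spends $|\V|$ steps on each of its pairs $\omega$. At each step it \emph{selects} the not yet selected point $(\omega,v)$ with the largest value of the current $\lambda(v)$. It puts $\tau_{i,\xi}=w(\omega)-\lambda(v)+\gamma$. Once it has no pairs left, it puts $\tau_{i,\xi}=\tau_0$.
\end{itemize}
The function of this step is the additive function
\[
\ell(u,z,v)=\lambda(v)-w(u,z)+\tau_0-\sum_{i\le b:\ u_i\notin K_i}(\tau_0-\tau_{i,u_i}).
\]
The sweep ends after at most $\max\{|\V|\lceil\Lambda\rceil,\ \kappa(\V)|K|(1-\zeta)|\Z|\}$ steps. Multiplying by $k^b$ gives the claimed total length.

\emph{Selected points are caught.} Every point of $\X$ is selected exactly once. Order the points first by $w$ and then, within each set $\{\omega\}\times\V$, by the time of selection. Break the remaining ties arbitrarily.

Pairs assigned to arms have smaller $w$ than pairs assigned to cores. Thus $\tau_{i,\xi}\le\tau_0$ at every step, and
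\begin{align}
\ell&\le\lambda-w+\tau_0&&\text{everywhere, with equality if }u\in K,\label{eq:core}\\
\ell&\le\lambda-w+\tau_{i,\xi}&&\text{if }u_i=\xi,\text{ with equality if $u$ is in the arm }(K,i,\xi).\label{eq:arm}
\end{align}

Suppose that the arm $(K,i,\xi)$ selects $x=(\omega,v)$. By~\eqref{eq:arm}, $\ell(x)=\gamma>0$. Let $x'=(\omega',v')\succ x$ have $i$-th coordinate $\xi$. Then
\[
\ell(x')\le\lambda(v')-\lambda(v)+\gamma-\big(w(\omega')-w(\omega)\big)<0.
\]
Indeed, either $w(\omega')\ge w(\omega)+1$, or $\omega'=\omega$ and $\lambda(v')<\lambda(v)-\gamma$. So the indicator function of $u_i=\xi$ serves as the function $a$ in the definition of catching. At every earlier step this arm selected a point before $x$. The same inequality shows that the function of that step is negative at $x$. Hence $x$ is caught.

Suppose that the core selects $\{\omega_0\}\times S_t$. By~\eqref{eq:core}, $\ell$ is positive on this set and negative at all points after it. For the same reason, the functions of earlier steps are negative on this set. Since $S_t$ is independent, the required function $a$ exists for each selected point.
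\end{proof}

\subsection*{Choice of the parameters}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
It suffices to prove the theorem for $\eps<1/100$ and with $1+O(\eps)$ in place of $1+\eps$. Implied constants are absolute, and \emph{bounded} means bounded in terms of $\eps$. If $d$ is bounded, then so is $N\le2^d$, and Lemma~\ref{lem:boxes} applies. We may therefore take $d$ as large as needed. By Lemma~\ref{lem:sweeps}, it is enough to catch all points with a bounded number of sweeps, of total length at most $(1+O(\eps))R$ plus a bounded term.

If $\rho<\eps$, the peeling from Proposition~\ref{prop:peel} does this. Assume $\rho\ge\eps$. Put $k=\lceil1/\eps\rceil$ and $b_0=\lceil2/\eps\rceil$, and let $n'$ be the least integer with $2^{n'}\ge k^{b_0}/\eps^2$.

In both cases below, $\U$ has a bounded number of factors, each of size at least $d$ divided by a bounded number. Padding their sizes to multiples of $k$ therefore increases $N$ by a factor of at most $1+\eps$. We apply Proposition~\ref{prop:arms} to the padded space.

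\emph{Case $n\le n'/\eps$.} Let $\U$ consist of the factors with $r_i\ge\eps d/n$, let $\Z$ consist of the others, and let $\V$ be a point. Then $\alpha\ge(1-\eps)^2d$. With $\zeta=1$ we get at most $k^n$ sweeps, of total length at most $(1+O(\eps))R+k^n$.

\emph{Case $n>n'/\eps$.} Let $\U$ consist of the factors with $r_i\ge\eps d$. Since $\sum_ir_i\le2d$, their number $b$ is at most $b_0\le n'$. Let $\Z$ consist of the $n'$ smallest factors, which contribute at most $\eps d$ to $d$. Let $\V$ consist of the rest. Proposition~\ref{prop:peel} gives $\beta\ge d_\V-11\eps d$, and hence
\[
\alpha+\beta\ge(1-13\eps)d.
\]
Obtain $\zeta$ by rounding $\alpha/(\alpha+\beta)$ to a multiple of $1/|\Z|$, upwards if $\alpha\ge\beta$ and downwards otherwise. Then
\[
\max\Big\{\frac\zeta\alpha,\frac{1-\zeta}\beta\Big\}\le\frac{1+2/|\Z|}{\alpha+\beta}\le\frac{1+O(\eps)}d,
\qquad k^b|\V|\le\frac{k^bN}{\eps d\,2^{n'}}\le\eps R.
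\]
We get at most $k^{b_0}$ sweeps, of total length at most $(1+O(\eps))R$.
\end{proof}

\section{From dimension to universal approximation}\label{sec:transfer}

When there are few visible units, setting some of them aside as in Section~\ref{sec:two} may waste a constant fraction of the parameters. Instead we divide the individual state spaces, and let each hidden unit serve several copies of the smaller space through disjoint sets of weights.

Write $\X_i=\bar\X_i\times\Z_i$, where one-point factors are allowed. Then $\X=\bar\X\times\Z$, and each fiber $\bar\X\times\{z\}$ is a box. Assume that $I=\{i:|\bar\X_i|>1\}$ is nonempty. A set $\Delta\subseteq\Z$ is a \emph{diagonal} if any two of its points differ in every coordinate $i\in I$.

\begin{proposition}\label{prop:transfer}
Suppose that $\Z$ is partitioned into $\nu$ diagonals, and that the tropical model for $\bar\X$ and $\bar\Y$ has full dimension. Then $\R^\X$ is realized by $\nu$ copies of the hidden layer $\bar\Y$ together with two further groups, of capacities at least $\bar N/\bar r$ and $|\Z|$.
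\end{proposition}

\begin{proof}
Let $\bar\Phi$ be the tropical map for $\bar\X$ and $\bar\Y$. Near some $\theta_0$ it agrees with a surjective linear map. Let $P$ be a linear right inverse of that map, and put $g=\bar\Phi(\theta_0)$. By homogeneity there is a constant $c_0$ such that, for every $f\in\R^\X$ and $T=c_0\|f\|$, the parameters $(\ell^z_{j,y})=T\theta_0+Pf(\cdot,z)$ satisfy
\[
\sum_j\max_y\ell^z_{j,y}=Tg+f(\cdot,z)\qquad\text{for all }z\in\Z.
\]
Using a fixed linear rule, write $\ell^z_{j,y}(\bar x)=\sum_{i\in I}\ell^{z,i}_{j,y}(\bar x_i)$.

Fix a diagonal $\Delta$ of the partition. The function
\[
\tilde\ell_{j,y}(\bar x,z)=\sum_{i\in I}\ \sum_{z'\in\Delta:\ z'_i=z_i}\ell^{z',i}_{j,y}(\bar x_i)
\]
is additive on $\X$, because its $i$-th term depends only on $x_i=(\bar x_i,z_i)$. For $z\in\Delta$ it equals $\ell^z_{j,y}(\bar x)$.

Let $w$ be an injective additive function on $\Z$ with positive integer values, and fix $i_0\in I$. The function
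\[
h(z)=w(z)-\sum_{z'\in\Delta:\ z'_{i_0}=z_{i_0}}w(z')
\]
is additive and integer-valued, and it vanishes exactly on $\Delta$. In the copy of $\bar\Y$ belonging to $\Delta$, give state $y\in\{0,\dots,|\bar\Y_j|-1\}$ of unit $j$ the function
\[
\tilde\ell_{j,y}+T'y\,h,\qquad\text{where }T'=2\max_{j,y}\|\tilde\ell_{j,y}\|.
\]
On a fiber with $z\in\Delta$, this copy contributes $Tg+f(\cdot,z)$. On any other fiber, each unit attains its maximum at its last state if $h(z)>0$, and at its first state if $h(z)<0$. So the contribution of the copy is additive on that fiber.

The $\nu$ copies together give $f+Tg(\bar x)+e$, where $e$ is additive on each of the $|\Z|$ fibers and depends continuously on $f$. The function $Tg(\bar x)$ is additive on each of the $\bar N/\bar r$ boxes that lie over a partition of $\bar\X$ into lines. By Lemma~\ref{lem:boxes}, the two further groups realize $-Tg$ and $-e$.
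\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} under condition (a)]
We keep the conventions from the proof of Theorem~\ref{thm:dim}. Choose $\rho_\eps>0$ such that $\eta\le\eps$ for $\rho\le\rho_\eps$. In that range (a), with $L_\eps\ge1$, implies (b). So assume $\rho>\rho_\eps$. By Lemma~\ref{lem:boxes}, we may also take $N/r$, and hence $d$, as large as needed. Put $k=\lceil1/(\eps\rho_\eps)\rceil$, so that $N/(kr)\le\eps R$.

We claim that, after padding, there is a factorization as in Proposition~\ref{prop:transfer} with
\begin{equation}\label{eq:factor}
|\Z|\text{ bounded},\qquad\nu\bar R\le(1+O(\eps))R,\qquad\bar N/\bar r\le O(\eps)R.
\end{equation}

\emph{Case $n>k/\eps$.} The $k$ smallest factors contribute at most $\eps d$ to $d$. If all of them have size less than $k/\eps$, take $\Z_i=\X_i$ for these factors. Otherwise choose one of them with size at least $k/\eps$, pad its size to a multiple of $k$, and take $|\Z_i|=k$ for it. All other $\Z_i$ are points. The diagonals are the single points of $\Z$. Then $\nu=|\Z|\ge k$, $\bar d\ge(1-\eps)d$, and $\bar r\ge r$. Padding increases $N$ by a factor of at most $1+\eps$, so~\eqref{eq:factor} holds.

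\emph{Case $n\le k/\eps$.} Let $I=\{i:r_i\ge k^2/\eps^2\}$. Since $N/r$ is large, $|I|\ge2$. For $i\in I$, pad $r_i$ to a multiple of $k$ and take $\Z_i=\{0,\dots,k-1\}$. This increases $N$ by a factor of at most $(1+\eps^2/k)^n\le e^\eps$. For $i\notin I$, take $\Z_i=\X_i$. The diagonals are the orbits of the map that adds $1$ modulo $k$ to all coordinates in $I$. Then
\[
\nu=|\Z|/k,\qquad|\Z|\ge k^2,\qquad k\bar r\ge r,\qquad k\bar d\ge d-n(k^2/\eps^2+k)\ge(1-\eps)d,
\]
and~\eqref{eq:factor} follows again.

It remains to divide the hidden layer. Set aside the two further groups required by Proposition~\ref{prop:transfer}. This uses capacity at most $O(\eps)R+|\Z|+2s$. Let $c'$ be the remaining capacity. List the remaining units by decreasing cardinality, and let $\bar\Y$ consist of those in positions $\nu,2\nu,3\nu,\dots$. After deleting states and units, the remaining layer consists of $\nu$ copies of $\bar\Y$. Each chosen unit is at least as large as the next $\nu-1$ units in the list, so
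\[
\nu\,d_{\bar\Y}\ge c'-\nu s\ge d_\Y-1-O(\eps)R-|\Z|-(\nu+2)s.
\]
Suppose that $d_\Y\ge(1+C'\eps)R+L_\eps s$, for a sufficiently large absolute constant $C'$ and a sufficiently large $L_\eps$. Then~\eqref{eq:factor} gives $d_{\bar\Y}\ge(1+\eps)\bar R+L'_\eps s$. Theorem~\ref{thm:dim} and Proposition~\ref{prop:transfer} show that the hidden layer realizes $\R^\X$. Rescaling $\eps$ completes the proof.
\end{proof}

For specific spaces the constructions give explicit error terms.

\begin{example}
Every positive $q\times q$ matrix is an entrywise product of $q/2+O(q^{3/4})$ positive matrices of rank at most two. By~\eqref{eq:count}, more than $q/2-1$ factors are necessary in general. Theorem~\ref{thm:MM} gives approximation with $q-1$ factors.

To see the upper bound, put $k=\lceil q^{1/4}\rceil$ and pad $q$ to a multiple $q'<q+k^2$ of $k^2$. Let both factors of $\bar\X$ have size $q'/k$. Apply Proposition~\ref{prop:arms} with $\U=\bar\X$ and $\zeta=1$, and then Lemma~\ref{lem:sweeps}. This gives full dimension on $\bar\X$ with $q'/(2(k-1))+O(k^2)$ binary hidden units. Proposition~\ref{prop:transfer} uses $k$ copies of these units and $q'/k+k^2$ further ones. The total is $q/2+O(q/k+k^3)$, and Lemma~\ref{lem:brouwer} gives the exact factorization.
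\end{example}

\section{Discussion}

We have shown that counting parameters predicts the size of universal discrete RBMs to first order in a wide range of architectures. For equal visible and equal hidden cardinalities, this range includes every sequence of models with at least two hidden units and a number of edges tending to infinity. In this setting the advantage of distributed representations is already complete with two hidden units: further division of the hidden layer saves only lower order terms as $n\to\infty$.

Several points remain open. The constant $L_\eps$ produced by the proof is very large, while Example~\ref{ex:bounded} only forces it to grow like $1/\eps$. When $nm$ is bounded, Corollary~\ref{cor:equal} determines the necessary number of parameters only up to a constant factor. We do not claim that the divergence bound is optimal at positive error levels. Finally, condition (b) allows one hidden unit to have almost all of the states, but for binary visible units it still requires exponentially many states outside that unit. Theorem~\ref{thm:mix} only forces a second hidden unit to have on the order of $n$ states. Does a second hidden unit of size polynomial in $n$ suffice to reach the parameter count?

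\end{document}
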